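# Convergence of equidistant Runge–Kutta approximations for mixed-integer optimization with differential equations is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study mixed-integer problems with bounded variables, rational polynomial data, and an ordinary differential equation on $[0,1]$. The equation is replaced by a Runge–Kutta scheme on an equidistant grid, and the resulting problem is solved exactly. For every consistent Runge–Kutta method, explicit or implicit, we construct one problem with a quadratic vector field, affine constraints, and one binary variable, in which a single coefficient encodes a Turing machine. The exact problem is trivial and does not depend on the machine. The optimal values of its discretizations follow the output of the machine as the grid is refined. In this family, stability of the integer feasible set is $\Sigma^0_2$-complete and convergence to the correct optimal value is $\Pi^0_3$-complete. Every limit computable number in $[0,1]$, such as Chaitin's constant, is the limit of the discrete optimal values of some member. The constraints are degenerate, and the construction exploits an error smaller than every power of the step size $\tau$. For autonomous dynamics that are affine in the state, in contrast, the discrete optimal values always have a limit. For a method of order $p$, relaxing the constraints by a vanishing tolerance $\varepsilon\gg\tau^p$ restores convergence. If the method has rational coefficients, a rational multiple of $\tau^p$ as tolerance leaves convergence undecidable.

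**Keywords:** optimization with differential equations, mixed-integer nonlinear programming, Runge–Kutta methods, optimal value function, undecidability

## 1. Introduction

Design problems for gas and water networks couple discrete decisions with the boundary values of ordinary differential equations (ODEs). A common way to solve them is the direct approach: one discretizes the ODE and passes the resulting mixed-integer nonlinear program (MINLP) to a global solver. This is justified only if the MINLPs approach the original problem as the grid is refined.

Hante and Schmidt (2019), answering a question of Leugering, proved convergence of the optimal values for one-step methods on equidistant grids. Besides constraint regularity and second-order conditions, they assume *stability of the integer feasible set*: on all fine grids, the feasible integer decisions are those of the exact problem. They show that this can fail for a single gas pipe, using the one-sided error bounds of Habeck, Pfetsch and Ulbrich (2019). They recommend checking such conditions, and they ask for criteria that do not need the exact solution and for regularizations that promote stability. In optimal control, convergence is usually obtained from constraint qualifications or by relaxing the endpoint constraints; see Polak (1997) and Mordukhovich (2006, Chapter 6). This leaves open whether there is a verifiable criterion that tells exactly when the direct approach converges.

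One might expect such a criterion for polynomial data and bounded variables. The exact feasible set is then compact and semianalytic, and the numerical solution converges uniformly. Moreover, the familiar sources of undecidability are absent. Jeroslow (1973) needs unbounded integer variables, and Richardson (1968) needs the sine function on the whole real line. Simulations of Turing machines by polynomial ODEs (Graça, Campagnolo and Buescu, 2008) and the undecidability of Lyapunov stability (Korda, 2026) involve unbounded time. The barriers of Bastounis, Hansen and Vlačić (2021) concern data known only approximately. That discretized optimal solutions can depend on the parity of the grid was observed, for grids in the decision variables, by De Loera et al. (2008).

We prove that no such criterion exists, for any consistent Runge–Kutta method, even when the exact solution is known. The reason is that grid refinement can carry out an arbitrary computation. Our main result, Theorem 2, gives one problem whose discrete optimal values follow the output of any prescribed Turing machine. Hence no algorithm can certify all convergent instances, and none can certify all divergent ones. The discrete optimal values can converge to a noncomputable number although the exact optimal value is zero. No computable function bounds the grid size from which on the integer decision is correct. The closest result in spirit that we know is the undecidability of the spectral gap (Cubitt, Perez-Garcia and Wolf, 2015), which also concerns the limit of a sequence of finite problems.

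The proof starts from aliasing, familiar from the trapezoidal rule for periodic functions (Trefethen and Weideman, 2014). We show that, for every consistent method, a certain quadratic ODE with a periodicity constraint has a discretization error that is a nonconstant function of $a^N$. Here $a$ is a decision variable and $N$ is the number of steps. Constraints that are redundant in the exact problem can therefore force $a$ to be a root of unity. Integers then become available, and we can use Diophantine equations in the manner of Richardson. The same error also provides a rough logarithm, which ties the running time of the machine to $N$.

The results concern equidistant grids and exact solutions of the MINLPs. The constructed problems depend on the method and violate the linear independence constraint qualification, so they do not conflict with the theorem of Hante and Schmidt.

Section 2 states the problem and gives a first example. In Section 3 we construct integer arithmetic inside the discretized problems. Section 4 contains the main theorem and its consequences. In Section 5 we study linear dynamics and relaxed constraints, which mark the limits of the phenomenon. Section 6 concludes.

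## 2. Problem statement

We consider problems of the form

$$
\begin{aligned}
\min_{x,y,z}\quad & f(x,y,z(1))\\
\text{s.t.}\quad & g(x,y,z(1))\le 0,\qquad h(x,y,z(1))=0,\\
& \dot z(t)=\psi(z(t),x,y),\quad t\in(0,1),\qquad z(0)=\psi_0(x,y),\\
& x\in X,\qquad y\in\mathcal Z .
\end{aligned}\tag{1}
$$

Here $X$ is a compact box with rational corners and $\mathcal Z$ is a finite set of integer vectors. The functions $f,g,h,\psi,\psi_0$ are polynomials with rational coefficients, and the ODE has a solution on $[0,1]$ for all $(x,y)\in X\times\mathcal Z$. We call (1) *quadratic* if $\psi$ has degree at most two in $(z,x,y)$ and $f,g,h,\psi_0$ are affine. Quadratic problems have the form considered by Hante and Schmidt (2019).

A Runge–Kutta method with $s$ stages is given by $A=(a_{ij})\in\mathbb R^{s\times s}$ and $b\in\mathbb R^s$. It is *consistent* if $b^\top\mathbf 1=1$, where $\mathbf 1=(1,\dots,1)^\top$. For $\tau=1/N$, the *discretized problem* arises from (1) by replacing $z(1)$ with $z_N$, where $z_0=\psi_0(x,y)$ and

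$$
z_{n+1}=z_n+\tau\sum_{i=1}^s b_i\,\psi(Z_{n,i},x,y),\qquad
Z_{n,i}=z_n+\tau\sum_{j=1}^s a_{ij}\,\psi(Z_{n,j},x,y).\tag{2}
$$

For implicit methods and large $N$ we take the stage values close to $z_n$. In all problems that we construct, the stage equations have only one solution for large $N$, so this choice plays no role there.

Let $\varphi$ and $\varphi_N$ be the optimal values of the exact and the discretized problem, with $\min\emptyset=+\infty$. Let $\mathcal F_y$ and $\mathcal F_{y,N}$ be the corresponding sets of feasible integer decisions. We ask when

$$
\mathcal F_{y,N}=\mathcal F_y\quad\text{for all sufficiently large }N, \tag{3}
$$

which is the stability condition of Hante and Schmidt, and when

$$
\lim_{N\to\infty}\varphi_N=\varphi. \tag{4}
$$

Complex variables and states always stand for pairs of real ones. We write $\mathbb N=\{0,1,\dots\}$ and

$$
\zeta=\exp(2\pi\mathrm i/N),\qquad \Lambda=\{\lambda\in\mathbb C:\ |\operatorname{Re}\lambda|\le1,\ 6\le\operatorname{Im}\lambda\le7\}.
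$$

**Example 1** *For $\lambda\in\Lambda$, let $v(1;a)$ be the terminal value of $v$ in*

$$
\dot w=\lambda w,\quad w(0)=a,\qquad \dot v=wv,\quad v(0)=1 .
$$

*Minimize $y\in\{0,1\}$ subject to $w(1)=w(0)$ for $a=1$ and to $(1-y)\,(v(1;\mathrm i)-v(1;1))=0$. In the exact problem $\lambda=2\pi\mathrm i$ and $v(1;a)=1$ for all $a$, so $\varphi=0$. For the explicit Euler method with $N\ge20$, periodicity forces $1+\tau\lambda=\zeta$, and*

$$
v_N=\prod_{n=0}^{N-1}(1+\tau a\zeta^n)=1-(-\tau a)^N .
$$

*Thus $\varphi_N=0$ if $4$ divides $N$, and $\varphi_N=1$ otherwise.*

## 3. Integer arithmetic in discretized problems

In this section and the next we fix a consistent Runge–Kutta method. With $B=A-\mathbf 1b^\top$, its stability function is

$$
R(\omega)=\frac{\det(I-\omega B)}{\det(I-\omega A)}=1+\omega+O(\omega^2).
$$

We assemble problems from blocks of states and polynomial constraints, and convert them to quadratic problems in Lemma 6. The letter $C$ denotes constants independent of $N$. Unless stated otherwise, real variables range over $[-1,1]$.

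Every problem contains one variable $\lambda\in\Lambda$ and the block

$$
\dot\theta=\lambda\theta,\qquad\theta(0)=1,\qquad\theta(1)=1. \tag{5}
$$

In the exact problem, this forces $\lambda=2\pi\mathrm i$.

**Lemma 1** *For large $N$, the discretization of (5) holds for exactly one $\lambda\in\Lambda$, and this $\lambda$ satisfies $R(\tau\lambda)=\zeta$.*

**Proof** The condition is $R(\tau\lambda)^N=1$, that is, $N\log R(\tau\lambda)\in2\pi\mathrm i\mathbb Z$. Since $N\log R(\tau\lambda)=\lambda+O(\tau)$ uniformly on $\Lambda$, it is equivalent to $\log R(\tau\lambda)=2\pi\mathrm i\tau$. The function $\log R(\omega)=\omega+O(\omega^2)$ is biholomorphic near $0$. Hence there is exactly one solution, and it is $\lambda=2\pi\mathrm i+O(\tau)\in\Lambda$. □

For $a\in\mathbb C$, consider the block

$$
\dot w=\lambda w,\quad w(0)=a,\qquad \dot v_m=(m+w)\,v_m,\quad v_m(0)=1,\qquad m\in\{0,1\}. \tag{6}
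$$

We denote the terminal values of $(v_0,v_1)$ by $V(a)=(V_0(a),V_1(a))$. Each occurrence of $V$ in a constraint refers to its own copy of (6). It means the exact terminal value in the exact problem and the numerical one in the discretized problem.

In the exact problem $\int_0^1w\,\mathrm dt=0$, so $V$ is constant. The following key lemma shows that no consistent method preserves this property. Both values of $m$ are needed: for the implicit midpoint rule and even $N$, the function $V_0$ is constant.

**Lemma 2** *For large $N$ and $\lambda$ as in Lemma 1, there are polynomials $G_m,Q_m$ of degree at most $s$ such that*

$$
V_m(a)-V_m(0)=\frac{G_m(a^N)}{Q_m(a^N)}\qquad\text{for }|a|\le1,\ m\in\{0,1\}.
$$

*Moreover, $G_m(0)=0$, we have $\frac12\le|Q_m(U)|\le2$ for $|U|\le1$, and at least one of $G_0,G_1$ is not the zero polynomial.*

**Proof** For $u\in\mathbb C^s$ put

$$
S(u)=1+b^\top\operatorname{diag}(u)\,(I-A\operatorname{diag}(u))^{-1}\mathbf 1=\frac{\det(I-B\operatorname{diag}(u))}{\det(I-A\operatorname{diag}(u))},
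$$

so that $S(\omega\mathbf 1)=R(\omega)$. By Lemma 1 we have $w_n=a\zeta^n$. The stage values of $w$ in step $n$ form the vector $a\zeta^nr$, where

$$
r=(I-\tau\lambda A)^{-1}\mathbf 1=\mathbf 1+O(\tau).
$$

Hence step $n$ multiplies $v_m$ by $S(\tau m\mathbf 1+\tau a\zeta^nr)$.

For $Y\in\{A,B\}$ let $Y_m=(I-\tau mY)^{-1}Y\operatorname{diag}(r)$. These matrices are bounded independently of $N$, and

$$
I-Y\operatorname{diag}(\tau m\mathbf 1+\omega r)=(I-\tau mY)(I-\omega Y_m).
$$

Apply the identity $\prod_{n=0}^{N-1}(1-\zeta^nc)=1-c^N$ to the eigenvalues of $\omega Y_m$. This gives, as an identity of rational functions of $\omega$,

$$
\prod_{n=0}^{N-1}S(\tau m\mathbf 1+\omega\zeta^nr)=R(\tau m)^N\,\frac{\det(I-\omega^NB_m^N)}{\det(I-\omega^NA_m^N)}. \tag{7}
$$

For $\omega=\tau a$, the left-hand side is $V_m(a)$. We therefore set

$$
Q_m(U)=\det(I-U\tau^NA_m^N),\qquad G_m(U)=R(\tau m)^N\big(\det(I-U\tau^NB_m^N)-Q_m(U)\big).
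$$

Then $G_m(0)=0$, and $Q_m\to1$ uniformly on the unit disc.

It remains to exclude $G_0=G_1=0$. Fix $\varrho>0$ such that all zeros of $\det(I-\omega A)$ and $\det(I-\omega B)$ lie in $|\omega|<\varrho$. For $(t,u)$ near $(0,\mathbf 1)$ in $\mathbb R\times\mathbb C^s$, the mean value

$$
J(t,u)=\frac1{2\pi}\int_0^{2\pi}\log\big|S(t\mathbf 1+\varrho\exp(\mathrm i\phi)\,u)\big|\,\mathrm d\phi
$$

is smooth, because neither determinant in $S$ vanishes on the path of integration.

The mean of $\log|\omega-\omega_0|$ over $|\omega|=\varrho$ equals $\log\varrho$ whenever $|\omega_0|<\varrho$. For small $t$, all zeros and poles of $\omega\mapsto R(t+\omega)$ lie inside this circle. Hence $J(t,\mathbf 1)$ does not depend on $t$ for small $t$. In particular $\partial_tJ(0,\mathbf 1)=0$, and $r=\mathbf 1+O(\tau)$ yields

$$
J(\tau,r)-J(0,r)=O(\tau^2).
$$

If $G_m=0$, then the right-hand side of (7) equals $R(\tau m)^N$. Taking logarithms of moduli and averaging over $|\omega|=\varrho$ gives $J(\tau m,r)=\log R(\tau m)$. If this holds for both values of $m$, then

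$$
J(\tau,r)-J(0,r)=\log R(\tau)=\tau+O(\tau^2),
$$

which is a contradiction for large $N$. □

Let $L=s!$. For a complex variable $a$, we define the constraints

$$
\operatorname{Root}(a):\qquad |a|^2=1,\qquad V(a^k)=V(1)\quad\text{for }k=1,\dots,s .
$$

In the exact problem, they only say that $|a|=1$.

**Lemma 3** *In the discretized problem with large $N$, the equation $a^N=1$ implies $\operatorname{Root}(a)$, and $\operatorname{Root}(a)$ implies $a^{LN}=1$.*

**Proof** The first implication is immediate from Lemma 2. For the second, put $U=a^N$ and choose $m$ with $G_m\ne0$. Since $G_m(0)=0$, the function $G_m/Q_m$ is not constant, so it takes each value at most $s$ times in the closed unit disc. By $\operatorname{Root}(a)$, it takes the same value at $U^0,U^1,\dots,U^s$. Two of these points therefore coincide. Thus $U^k=1$ for some $1\le k\le s$, and $U^L=1$. □

Next we single out $\zeta$ itself. Since $R$ is rational, it differs from the exponential function, and so

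$$
\log R(\omega)=\omega+\gamma\,\omega^{q+1}+O(\omega^{q+2})
$$

for some $q\ge1$ and some real $\gamma\neq0$. Add the states

$$
\dot\chi_0=0,\quad\chi_0(0)=1,\qquad\dot\chi_k=\chi_{k-1},\quad\chi_k(0)=0,\qquad k=1,\dots,q+1,
$$

and put $\Delta=\chi_{q+1}(1)-1/(q+1)!$. In the exact problem $\Delta=0$. The numerical terminal value of $\chi_{q+1}$ is the coefficient of $\omega^{q+1}$ in

$$
R(\tau\omega)^N=\exp\big(\omega+\gamma\tau^q\omega^{q+1}+O(\omega^{q+2})\big).
$$

Thus $\Delta=\gamma\tau^q$ in the discretized problem.

Choose rational numbers $c_-,c_+$ with

$$
\big(2\pi(1-1/L)\big)^q<c_-\gamma<(2\pi)^q<c_+\gamma<\big(2\pi(1+1/L)\big)^q .
$$

Every problem contains variables $\eta\in\mathbb C$ and $\sigma\in\mathbb R$ subject to

$$
\operatorname{Root}(\eta),\qquad\operatorname{Re}\eta\ge0,\qquad\sigma=\operatorname{Im}\eta\ge0,\qquad c_-\Delta\le\sigma^q\le c_+\Delta. \tag{8}
$$

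Finally, fix an integer $K\ge2$. For a real variable $\beta$, let $\operatorname{Int}(\beta)$ denote the following constraints, with new complex variables $a$ and $u$:

$$
\begin{gathered}
\operatorname{Root}(a),\qquad\operatorname{Re}a\ge1-L^{-2},\qquad\prod_{k=0}^{L-1}(u-a^L\eta^k)=0,\\
\operatorname{Re}u\ge0,\qquad\beta=\operatorname{Im}u\ge0,\qquad\beta^K\le\sigma^{K-1}.
\end{gathered}
$$

We write $\langle j\rangle=\sin(2\pi j/N)$. Let $M=M(N)$ be the largest integer $j\in[0,N/4]$ with $\langle j\rangle^K\le\langle1\rangle^{K-1}$. Then $M\sim(N/2\pi)^{1/K}$. For large $N$ we therefore have

$$
\tfrac13N^{1/K}\le M\le N^{1/K},\qquad 0\le j-\frac{\langle j\rangle}{\langle1\rangle}\le C\,\frac{j^3}{N^2}\quad\text{for }j=0,\dots,M. \tag{9}
$$

**Lemma 4** *(a) In the exact problem, (8) and $\operatorname{Int}(\beta)$ hold if and only if $\eta=a=u=1$ and $\sigma=\beta=0$.*

*(b) In the discretized problem with large $N$, the constraints (8) hold if and only if $\eta=\zeta$ and $\sigma=\langle1\rangle$. Then $\operatorname{Int}(\beta)$ can be satisfied if and only if $\beta=\langle j\rangle$ for some $j\in\{0,\dots,M\}$.*

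**Proof** (a) From $\Delta=0$ we obtain $\sigma=0$, hence $\eta=1$ and $\beta=0$. Then $u=a^L$ has modulus one, so $u=1$. Every $L$-th root of unity other than $1$ has real part at most $\cos(2\pi/L)\le1-8L^{-2}$. Therefore $a=1$. Conversely, these values are feasible.

(b) By Lemma 3, (8) implies $\eta=\exp(2\pi\mathrm ik/(LN))$ for an integer $0\le k\le LN/4$, and

$$
c_-\gamma\le(N\sigma)^q\le c_+\gamma .
$$

Thus $k$ is bounded independently of $N$, and $N\sigma=2\pi k/L+O(\tau^2)$. By the choice of $c_\pm$, only $k=L$ is possible for large $N$. Conversely, $\eta=\zeta$ satisfies (8) for large $N$.

If $\operatorname{Int}(\beta)$ holds, then $a^L$ is an $N$-th root of unity by Lemma 3, and so is $u$. The sign conditions give $u=\zeta^j$ with $0\le j\le N/4$, and the last inequality gives $j\le M$. Conversely, for $j\le M$ take $u=\zeta^j$ and $a=\zeta^{\lfloor j/L\rfloor}$. The bound on $\operatorname{Re}a$ holds because $M=o(N)$. □

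For an integer polynomial $P$ in $l$ variables of degree $D\ge1$, let

$$
\widehat P(\sigma,\beta_1,\dots,\beta_l)=\sigma^DP(\beta_1/\sigma,\dots,\beta_l/\sigma).
$$

This is a homogeneous polynomial of degree $D$, so it vanishes at the origin.

**Lemma 5** *Let $K=D+2$, let $N$ be large, and let $\sigma=\langle1\rangle$. Suppose that $j_i\in\{0,\dots,M\}$ and $\beta_i\in\{\langle j_i\rangle,\ j_i\sigma\}$ for all $i$. Then*

$$
-\sigma^D\le2\widehat P(\sigma,\beta_1,\dots,\beta_l)\le\sigma^D \tag{10}
$$

*holds if and only if $P(j_1,\dots,j_l)=0$.*

**Proof** By (9) and the mean value theorem,

$$
|P(\beta/\sigma)-P(j)|\le CM^{D-1}M^3N^{-2}\le C/N<\tfrac12 .
$$

The claim follows because $P(j)$ is an integer. □

**Lemma 6** *Consider a problem with an affine objective, composed of the above ODE blocks with polynomial initial values and of constraints that are polynomial in the variables and the terminal values. It can be converted into a quadratic problem by adding continuous variables and states that are uniquely determined by the old ones. The conversion preserves the exact problem and all discretizations with large $N$.*

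**Proof** The ODE blocks have degree at most two. They are triangular, and each equation is linear in its own state. For variables in any compact box, their solutions therefore exist on $[0,1]$. For large $N$, their stage equations are uniquely solvable and their numerical solutions are uniformly bounded.

Introduce a new variable for each terminal value, tied to it by a linear equation. Then evaluate all polynomials in the constraints and initial values by sums and successive products of variables. A product $x_3=x_1x_2$ is expressed by a new state $\rho$ with

$$
\dot\rho=x_1x_2,\qquad\rho(0)=0,\qquad\rho(1)=x_3 .
$$

Every consistent method integrates this equation exactly. All new variables are bounded uniformly in $N$, so they can be placed in a rational box that excludes nothing. □

We can now state a first undecidability result.

**Theorem 1** *Fix a consistent Runge–Kutta method. From an integer polynomial $P$ in $l$ variables of degree $D\ge1$, one can compute a quadratic problem with one binary variable and $\varphi=0$ such that, for all large $N$,*

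$$
\varphi_N=\begin{cases}0&\text{if }P\text{ has a zero in }\{0,\dots,M\}^l,\\1&\text{otherwise,}\end{cases}
$$

*where $\frac13N^{1/(D+2)}\le M\le N^{1/(D+2)}$. In particular, (3) and (4) are undecidable for quadratic problems.*

**Proof** Let $K=D+2$. Minimize $y\in\{0,1\}$ subject to (5), (8), $\operatorname{Int}(\beta_i)$ for $i=1,\dots,l$, and (10) with $\widehat P$ replaced by $(1-y)\widehat P$. Lemmas 4–6 give $\mathcal F_y=\{0,1\}$ and the formula for $\varphi_N$, with $y=1$ always feasible. Each of (3) and (4) thus holds if and only if $P$ has a zero in $\mathbb N^l$. This is undecidable by the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). □

## 4. Universality of MINLPs with discretized ODEs

In Theorem 1, the feasible integer decisions change at most once on fine grids. To make them follow an arbitrary computation, we need a variable that is forced to grow with $N$, yet may stay so small that the computation can be verified with integers below $M$.

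Put $\operatorname{tow}_0(t)=t$ and $\operatorname{tow}_{k+1}(t)=2^{\operatorname{tow}_k(t)}$. For real $a\in[0,1]$ let

$$
E(a)=\sum_{k=0}^{s-1}\big\|V\big(a(1-\sigma)^k\big)-V(0)\big\|^2 ,
$$

and define the constraint

$$
\operatorname{Log}(\beta,\beta'):\qquad\beta\,E(1-\beta')\le\sigma\,E(1).
$$

It is polynomial in the variables and the terminal values. In the exact problem $E=0$, so it always holds.

**Lemma 7** *There is a constant $j_*$ such that the following holds in the discretized problem for large $N$. Let $\beta'=\langle j'\rangle$ with $j'\in\{0,\dots,M\}$. Let either $\beta=\langle j\rangle$ with $j\in\{0,\dots,M\}$, or $\beta=1$ and $j=N$.*

*(a) If $j'\ge j_*$ and $j\le2^{j'}$, then $\operatorname{Log}(\beta,\beta')$ holds.*

*(b) If $\operatorname{Log}(\beta,\beta')$ holds, then $j\le\operatorname{tow}_2(\max\{j',j_*\})$.*

**Proof** Write $G_m(U)=\sum_{i=1}^sG_{m,i}U^i$. The numbers $\mu_k=(1-\sigma)^{kN}$ converge to $\exp(-2\pi k)$ as $N\to\infty$. Hence the matrix $(\mu_k^i)$, with $0\le k<s$ and $1\le i\le s$, converges to an invertible matrix of Vandermonde type. For $U=a^N$ we have

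$$
G_m(U\mu_k)=\sum_{i=1}^s\mu_k^i\,G_{m,i}U^i .
$$

Together with Lemma 2, this shows that

$$
C^{-1}\sum_{m,i}|G_{m,i}|^2U^{2i}\le E(a)\le C\sum_{m,i}|G_{m,i}|^2U^{2i}.
$$

Not all $G_{m,i}$ vanish. Therefore $E(1)>0$ and

$$
C^{-1}U^{2s}\le E(a)/E(1)\le CU^2 .
$$

Since $j'\le M=o(N)$, we have $\exp(-7j')\le(1-\beta')^N\le\exp(-6j')$ for large $N$. It follows that

$$
C^{-1}\exp(12j')\le\frac{E(1)}{E(1-\beta')}\le C\exp(14sj').
$$

The constraint says that $\beta/\sigma$ is at most this quotient, and $j/7\le\beta/\sigma\le j$ in both cases. It remains to choose $j_*$ such that

$$
2^t\le C^{-1}\exp(12t)\quad\text{and}\quad 7C\exp(14st)\le\operatorname{tow}_2(t)\qquad\text{for all }t\ge j_* .\qquad\square
$$

We use the following quantitative form of the Davis–Putnam–Robinson–Matiyasevich theorem. A relation is *elementary* if it can be decided in time $\operatorname{tow}_k$ of the input length for some fixed $k$.

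**Bounded Diophantine representation** *For every elementary relation $\mathcal R\subseteq\mathbb N^4$, there are an integer polynomial $P(c,j)$, with $c\in\mathbb N^4$ and $j$ a finite tuple of unknowns, and a number $k_0$ with two properties. If $P(c,j)=0$ for some tuple $j$ of natural numbers, then $c\in\mathcal R$. If $c\in\mathcal R$, then there is such a tuple with all entries at most $\operatorname{tow}_{k_0}(c_1+\dots+c_4)$.*

See Adleman and Manders (1976). The statement also follows from the provability of the Davis–Putnam–Robinson–Matiyasevich theorem in elementary arithmetic (Gaifman and Dimitracopoulos, 1982), together with the bounding theorem of Parikh (1971) for that theory.

Fix a standard enumeration of Turing machines that print rational numbers in $[0,1]$, as fractions of binary numerals. A machine may print finitely or infinitely often, and ill-formed output is ignored. Let $\alpha_\nu(n)$ be the last number printed by machine $\nu$ in its first $n$ steps, or $0$ if there is none. In lowest terms, its numerator and denominator are at most $2^n$. Finally, let

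$$
\log^*t=\min\{k\in\mathbb N:\ t\le\operatorname{tow}_k(1)\},\qquad\kappa(t)=\big\lfloor\sqrt{\log^*t}\,\big\rfloor .
$$

The function $\kappa$ is nondecreasing and unbounded. Our main result says that the discretization with $N$ steps shows the output of the machine at time $\kappa(N)-1$ or $\kappa(N)$.

**Theorem 2** *Fix a consistent Runge–Kutta method. There are quadratic problems $\mathcal P_\nu$, $\nu\in\mathbb N$, with one binary variable $y$ and a distinguished continuous variable $\xi\in[0,1]$, and constants $N_0,n_0,C$, with the following properties for any affine objective.*

*(a) The number $\nu$ is one coefficient in one linear equation. All other data are independent of $\nu$.*

*(b) The exact feasible set is independent of $\nu$. In it, all continuous variables except $\xi$ have fixed values, and $(\xi,y)$ is restricted only by $\xi\le y$.*

*(c) Let $N\ge N_0$ and $\nu\le\kappa(N)$. There is a nonempty set $I\subseteq\{\kappa(N)-1,\kappa(N)\}$ such that the feasible pairs $(\xi,y)$ of the discretized problem are exactly the pairs $(\xi_n,y)$ with $n\in I$ and $\xi_n\le y$. Here*

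$$
|\xi_n-\alpha_\nu(n)|\le C/N,\qquad\text{and}\qquad\xi_n=0\iff\alpha_\nu(n)=0 .
$$

*(d) For every $n\ge\max\{n_0,\nu\}$, there is an $N\ge N_0$ with $\kappa(N)=n$ and $I=\{n\}$.*

**Proof** *Construction.* Let $\mathcal R$ consist of all $(\nu,t,j_1,j_2)$ such that $j_1/j_2$ is $\alpha_\nu(\kappa(t))$ in lowest terms. This relation is elementary. Let $P(\nu,t,j_1,j_2,j_3,\dots,j_l)$ and $k_0$ give a bounded Diophantine representation of it. With $D=\deg P$, put

$$
K=D+2,\qquad H=2k_0+5 .
$$

The problem $\mathcal P_\nu$ has the constraints (5), (8), and

$$
\begin{aligned}
&\operatorname{Int}(\beta^{(i)}),\quad\operatorname{Log}(\beta^{(i-1)},\beta^{(i)}),&&i=1,\dots,H,\ \text{ where }\beta^{(0)}=1,\\
&\operatorname{Int}(\beta_i),&&i=1,\dots,l,\\
&\beta_0=\nu\sigma,\\
&-\sigma^D\le2\widehat P(\sigma,\beta_0,\beta^{(H)},\beta_1,\dots,\beta_l)\le\sigma^D,\\
&\xi\beta_2=\beta_1,\qquad\xi\le y .
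\end{aligned}
$$

We convert it to a quadratic problem by Lemma 6, keeping the linear equation $\beta_0=\nu\sigma$ unchanged. This proves (a).

*The exact problem.* Here $\lambda=2\pi\mathrm i$, and Lemma 4(a) fixes all variables in (8) and in the blocks $\operatorname{Int}$. In particular $\sigma=0$ and all variables $\beta^{(i)}$ with $i\ge1$ and $\beta_i$ with $i\ge0$ vanish. Then all remaining constraints except $\xi\le y$ hold automatically. The only product involving $\xi$ or $y$ is $\xi\beta_2=0$, so the variables added by Lemma 6 are fixed as well. This proves (b).

*Feasible points of the discretized problem.* From now on $N$ is large and $\nu\le\kappa(N)$. In particular $\nu\le M$, and none of the thresholds for $N$ below depends on $\nu$.

By Lemma 4(b), every feasible point has $\beta^{(i)}=\langle t_i\rangle$ and $\beta_i=\langle j_i\rangle$ for $i\ge1$, with integers $t_i,j_i\in\{0,\dots,M\}$. Put $t_0=N$ and $t=t_H$. Applying Lemma 7(b) $H$ times gives

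$$
N\le\operatorname{tow}_{2H}(\max\{t,j_*\}).
$$

For large $N$ this forces $t>j_*$. Since also $t\le N$, we obtain

$$
\log^*N-2H\le\log^*t\le\log^*N. \tag{11}
$$

Once $\kappa(N)>H$, it follows that $n:=\kappa(t)$ belongs to $\{\kappa(N)-1,\kappa(N)\}$.

By Lemma 5, $P(\nu,t,j_1,\dots,j_l)=0$. Hence $j_1/j_2$ is $\alpha_\nu(n)$ in lowest terms, and

$$
\xi=\xi_n:=\frac{\langle j_1\rangle}{\langle j_2\rangle}=\frac{j_1}{j_2}\big(1+O(M^2/N^2)\big).
$$

Since $M^2\le N$, the number $\xi_n$ has the properties stated in (c). Let $I$ be the set of all values $n$ that arise from feasible points. The variable $y$ occurs only in $\xi\le y$, so (c) follows once we know that $I$ is nonempty.

*Existence of a feasible point.* Define $t_0=N$ and $t_i=\lceil\log_2t_{i-1}\rceil$ for $i=1,\dots,H$. For large $N$ we have

$$
\max\{j_*,6\}\le t_H\le\dots\le t_1\le M .
$$

By Lemmas 4(b) and 7(a), the values $\beta^{(i)}=\langle t_i\rangle$ satisfy their constraints. Put $t=t_H$. As above, (11) holds, so $\nu\le\kappa(N)\le\log^*t\le t$ for large $N$.

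Let $j_1/j_2$ be $\alpha_\nu(\kappa(t))$ in lowest terms. Then

$$
\nu+t+j_1+j_2\le2t+2^{t+1}\le\operatorname{tow}_2(t).
$$

Hence there are $j_3,\dots,j_l$ with $P(\nu,t,j_1,\dots,j_l)=0$ such that all $j_i$ are at most $\operatorname{tow}_{k_0+2}(t)$.

For $1\le i\le H-2$ we have $2^{t_{i+2}}<2t_{i+1}\le t_i$. Since $H=1+2(k_0+2)$, iterating this inequality gives

$$
\operatorname{tow}_{k_0+2}(t_H)\le t_1\le M .
$$

Thus the values $\beta_i=\langle j_i\rangle$ are admissible. Take $\beta_0=\nu\sigma\in[0,1]$, $\xi=\langle j_1\rangle/\langle j_2\rangle\in[0,1]$, and $y=1$. By Lemma 5 this point is feasible, which completes the proof of (c).

For (d), take $N=\operatorname{tow}_{n^2+n}(1)$. Then $\log^*N=n^2+n$ and $\kappa(N)=n$. If $n\ge2H$, then (11) gives $\kappa(t)=n$ at every feasible point. We choose $n_0\ge2H$ so large that $N\ge N_0$. □

Recall that a set of integers is $\Sigma^0_2$ if it has a definition $\exists\forall$ with a decidable condition, and $\Pi^0_3$ if it has a definition $\forall\exists\forall$. Completeness refers to many-one reductions. A real number is *limit computable* if it is the limit of a computable sequence of rationals.

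**Corollary 1** *Fix a consistent Runge–Kutta method and consider the problems $\mathcal P_\nu$. For both objectives $y$ and $\xi$, the exact optimal value is $\varphi=0$.*

*(a) The set of $\nu$ for which the stability condition (3) holds is $\Sigma^0_2$-complete. For the objective $y$, it coincides with the set of $\nu$ for which (4) holds.*

*(b) For the objective $\xi$, the sequences $(\varphi_N)$ and $(\alpha_\nu(n))$ have the same accumulation points. In particular, every limit computable number in $[0,1]$ equals $\lim\varphi_N$ for some $\nu$.*

*(c) For the objective $\xi$, the set of $\nu$ for which (4) holds is $\Pi^0_3$-complete.*

*(d) No algorithm computes, for every $\nu$ satisfying (3), a number $N_1$ such that $\mathcal F_{y,N}=\mathcal F_y$ for all $N\ge N_1$.*

**Proof** Let $W_e$ be the $e$-th recursively enumerable set. The set of all $e$ for which $W_e$ is finite is $\Sigma_2^0$-complete (Soare, 1987).

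(a) We have $\mathcal F_y=\{0,1\}$, and $y=1$ is feasible on all fine grids. By Theorem 2(c) and (d), the decision $y=0$ is feasible on all fine grids if and only if $\alpha_\nu(n)=0$ for all large $n$. This is a $\Sigma^0_2$ condition. For hardness, use the machine that prints $1$ and then $0$ whenever a new element enters $W_e$.

(b) By Theorem 2(c), $\varphi_N=\alpha_\nu(n_N)+O(1/N)$ with indices $n_N\to\infty$. By Theorem 2(d), every large integer occurs among the $n_N$. This proves the first claim. For the second, let the machine print a computable sequence of rationals in $[0,1]$ that converges to the given number.

(c) By (b), (4) is equivalent to $\alpha_\nu(n)\to0$, which is a $\Pi^0_3$ condition. Every $\Pi^0_3$ set has the form

$$
\{e:\ W_{\iota(e,k)}\text{ is finite for all }k\in\mathbb N\}
$$

with a computable function $\iota$. Let the machine enumerate all sets $W_{\iota(e,k)}$ in parallel. Whenever a new element enters the $k$-th set, it prints $1/(k+1)$ and then $0$. Its output tends to $0$ if and only if all these sets are finite.

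(d) Given a machine $e$, let machine $\nu$ simulate it step by step and, if it halts, print $1$ and then $0$. Then (3) holds for $\mathcal P_\nu$ in any case. Suppose that $e$ halts, and let $n$ be a time with $\alpha_\nu(n)=1$. By Theorem 2(d), either $n<\max\{n_0,\nu\}$, or $y=0$ is infeasible on some grid with $\kappa(N)=n$. In the second case $N<N_1$, so $n\le\kappa(N_1)$. Thus $\max\{n_0,\nu,\kappa(N_1)\}$ would be a computable bound on the halting time of $e$, which is impossible. □

**Remark 1** *The sets in (a) and (c) are neither recursively enumerable nor complements of such sets. Hence every sound sufficient condition for convergence that a computer can verify misses some convergent $\mathcal P_\nu$, and likewise for divergence. This includes provability in any sound, recursively axiomatized theory.*

**Remark 2** *Part (b) is best possible for explicit methods with rational coefficients. For these methods and any problem (1), the value $\varphi_N$ can be computed from $N$ by Tarski's decision procedure, so every finite limit is limit computable. Chaitin's halting probability is an example of a limit computable number that is not computable.*

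## 5. Case study: linear dynamics and relaxed constraints

We now examine two ways to avoid the phenomenon. The first is to restrict the dynamics. The following result shows that the degree two of $\psi$ in Theorem 2 cannot be lowered.

**Theorem 3** *Suppose that $\psi$ in (1) is affine in $z$, with coefficients that may depend on $(x,y)$. For every consistent Runge–Kutta method, $\mathcal F_{y,N}$ and the set of optimal integer decisions are constant for large $N$, and $\varphi_N$ has a limit in $\mathbb R\cup\{+\infty\}$.*

**Proof** After appending a constant state, the ODE reads $\dot z=\Psi z$ with a matrix $\Psi=\Psi(x,y)$. Let $\Phi(\omega)=\omega^{-1}\log R(\omega)$, which is analytic near $0$. Then

$$
z_N=R(\tau\Psi)^{N}z_0=\exp\big(\Psi\,\Phi(\tau\Psi)\big)\,z_0 .
$$

For each $y$ and some $\tau_0>0$, the right-hand side is real analytic in $(\tau,x)$ near $[0,\tau_0]\times X$. It thus defines the discretized problem for all real $\tau\in(0,\tau_0]$.

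The optimal value as a function of $\tau$, and the sets of $\tau$ for which a given $y$ is feasible or optimal, are definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. Definable subsets of $\mathbb R$ are finite unions of points and intervals, and definable functions of one variable have one-sided limits (van den Dries and Miller, 1996). This gives all three claims. □

The limit in Theorem 3 need not equal $\varphi$. To obtain the correct limit, one can relax the constraints of the discretized problem to

$$
g_i\le\varepsilon_N,\qquad|h_i|\le\varepsilon_N\qquad\text{for all }i, \tag{12}
$$

while keeping the box $X$. Part (a) of the next theorem is the classical argument for this remedy; compare Mordukhovich (2006, Chapter 6). Part (b) shows that undecidability persists at the threshold for that argument.

**Theorem 4** *Consider a Runge–Kutta method whose classical order for autonomous ODEs is exactly $p\ge1$, and use the relaxed constraints (12).*

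*(a) If $\varepsilon_N\to0$ and $N^p\varepsilon_N\to\infty$, then (3) and (4) hold for every problem (1).*

*(b) Let the method have rational coefficients, and let $\varepsilon_N=cN^{-p}$ with a rational $c\ge0$. Then there are problems of the form (1), computable from $\nu$, for which Theorem 2(b)–(d) and Corollary 1 hold. Their vector field has degree at most $\max\{2,p\}$.*

**Proof** (a) We have $\|z_N-z(1)\|\le CN^{-p}$ uniformly on $X\times\mathcal Z$. For large $N$, every exactly feasible $(x,y)$ therefore satisfies (12). This gives $\mathcal F_y\subseteq\mathcal F_{y,N}$ and $\limsup\varphi_N\le\varphi$. Conversely, every accumulation point of a sequence of points satisfying (12) is exactly feasible. By compactness, $\mathcal F_{y,N}\subseteq\mathcal F_y$ for large $N$ and $\liminf\varphi_N\ge\varphi$.

(b) There is a rooted tree $T$ with $p+1$ vertices whose order condition fails; see Hairer, Nørsett and Wanner (1993, Section II.2). We add to $\mathcal P_\nu$ the standard system associated with $T$. It has one state for each vertex $v$, with

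$$
\dot z_v=\prod_{v'\text{ child of }v}z_{v'},\qquad z_v(0)=0 .
$$

Give $\tau$ the weight one. Give $z_v$ the weight $d_v$, the number of vertices in the subtree rooted at $v$. For arbitrary starting values, the local error in $z_v$ is a weighted homogeneous polynomial of weight $d_v$ in $\tau$ and these values. It is divisible by $\tau^{p+1}$, because the method has order $p$.

Hence the local error vanishes at all vertices except the root. At the root it equals $\gamma_T\tau^{p+1}$, where $\gamma_T$ is a constant. Evaluation at the starting value zero shows that $\gamma_T$ is the defect of the order condition, so it is rational and nonzero. The state at the root occurs in no right-hand side. Its global error is therefore exactly $\gamma_T\tau^p$.

Let $z^*\in\mathbb Q$ be the exact terminal value at the root, and put

$$
\Gamma=\frac{c}{\gamma_T}\,\big(z_{\mathrm{root}}(1)-z^*\big).
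$$

Then $\Gamma=0$ in the exact problem and $\Gamma=\varepsilon_N$ in the discretized problem. Write each equation of $\mathcal P_\nu$ as two inequalities, and replace each inequality $g_i\le0$ by $g_i+\Gamma\le0$. The exact problem is unchanged. The relaxed discretized constraints read $g_i+\varepsilon_N\le\varepsilon_N$, so they are the unrelaxed constraints of $\mathcal P_\nu$. □

## 6. Conclusion

For every consistent Runge–Kutta method on equidistant grids, convergence of the direct approach is undecidable. This remains so with bounded variables, one binary decision, a quadratic vector field, and an explicitly known exact solution. The discrete optimal values can follow any computable sequence of rationals in $[0,1]$. Verifiable sufficient conditions, such as those sought by Hante and Schmidt (2019), can therefore never capture all convergent problems. A guarantee for the whole class requires a change of the approximation, for instance a vanishing tolerance of lower order than the method.

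The machine in Theorem 2 runs extremely slowly, and the aliasing error in Lemma 2 is at most $(C/N)^N$. Our results thus limit what a convergence theory can achieve; they do not predict the behavior of floating-point solvers. We have not shown that the phenomenon occurs for the particular equations of gas transport. Whether convergence is decidable for that class, and what happens on nonuniform grids, remains open.
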